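# A FACTOR-TWO THRESHOLD FOR THE INVERSE ECCENTRIC VERTEX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse eccentric vertex problem asks for a cheapest change of the edge lengths of an undirected network, within given bounds, after which a destination $t$ is a furthest vertex from an origin $s$. Under the weighted $l_1$ norm it is polynomially solvable on trees. We study it under this norm on general networks with $n$ vertices and integer data. Other vertices are allowed to be $\alpha$ times as far from $s$ as $t$ is, and the cost is compared with the optimum of the unrelaxed problem. For every fixed $\alpha<2$, no polynomial-time algorithm has ratio $n^{1/19}$ unless P = NP, even on bipartite networks of maximum degree three whose lengths may only increase. For $\alpha=2$, one minimum cost flow computation gives ratio 1 whenever lengths may only increase. If they may also decrease, the ratio $O(n^\varepsilon)$ is attainable at $\alpha=2$ for every fixed $\varepsilon>0$. Using a recent theorem of Hajiaghayi and Yun, we show that an effectively subpolynomial ratio there would imply FPT = W[1]. For $\alpha=1$ we obtain the ratio $O(n^{1/2+\varepsilon}\log U)$, where $U$ bounds the total length of the network.

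**Key words:** *eccentricity, inverse problem, hardness of approximation, bicriteria approximation*

**Mathematics Subject Classification:** *90C27, 68Q17, 68W25*

## 1 Introduction

Let $G(V,E,\mathbf c)$ be a connected undirected network with $n$ vertices, an origin $s$ and a destination $t\ne s$. Each edge $e$ has a length $c_e$, a largest permitted decrease $l_e$, a largest permitted increase $u_e$ and a weight $w_e$. All of these are nonnegative integers written in binary. Put $a_e=\max\{0,c_e-l_e\}$ and $b_e=c_e+u_e$, and write $d_{\mathbf c}$ for the shortest path distance under $\mathbf c$. The inverse eccentric vertex problem is the case $\alpha=1$ of

$$\begin{array}{ll}\min & f(\mathbf c,\hat{\mathbf c})\\ \text{s.t.} & d_{\hat{\mathbf c}}(s,v)\le\alpha\, d_{\hat{\mathbf c}}(s,t)\quad\forall v\in V,\\ & a_e\le\hat c_e\le b_e\quad\forall e\in E.\end{array}\tag{1.1}$$

Unless we say otherwise, the penalty is the weighted $l_1$ norm $f(\mathbf c,\hat{\mathbf c})=\sum_e w_e|\hat c_e-c_e|$.

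Nguyen and Chassein [15] introduced the problem. For the $l_1$ norm, they solved it on trees and cycles and proved it NP-hard on cactus networks. Tayyebi and Aman [18] reduced the weighted $l_1$ problem on trees to a minimum cost flow problem. They also proved strong NP-hardness on bipartite networks for the $l_1$ norm, the $l_2$ norm and the sum-type Hamming distance, which charges $w_e$ for each modified edge. Neither result says how well the problem can be approximated beyond trees, and we know of no later work on this question.

An algorithm may give way on the penalty or on the requirement that $t$ be furthest, and we allow both. A real vector satisfying the constraints of (1.1) is *$\alpha$-feasible*, and $\alpha\ge1$ is the *slack*. Let OPT be the least penalty of a 1-feasible vector. An *$(\alpha,\rho)$-algorithm* is a deterministic polynomial-time algorithm that returns an $\alpha$-feasible vector of penalty at most $\rho\cdot\mathrm{OPT}$ whenever a 1-feasible vector exists. We prove the following.

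(I) For fixed $\alpha<2$, there is no $(\alpha,n^{1/19})$-algorithm unless P = NP. This holds on bipartite networks of maximum degree three with unit weights, $\mathbf l=\mathbf 0$ and $c_e,u_e\in\{0,1\}$. It also holds for the sum-type Hamming distance and, with ratio $n^{1/38}$, for the $l_2$ norm (Theorem 5.3).

(II) There is a $(2,1)$-algorithm for all instances with $\mathbf l=\mathbf 0$ (Theorem 3.3).

(III) For arbitrary bounds and every fixed $\varepsilon>0$, there is a $(2,O(n^\varepsilon))$-algorithm (Theorem 3.6). By a reduction that uses a theorem from the preprint [9], the ratio cannot be made effectively subpolynomial unless FPT = W[1] (Theorem 5.4).

(IV) For every fixed $\varepsilon>0$, there is a $(1,O(n^{1/2+\varepsilon}\log U))$-algorithm, where $U=2+\sum_e b_e$ (Theorem 4.4).

Statements (I) and (II) show how far the flow approach of [18] can be carried. The case $\mathbf l=\mathbf 0$ corresponds to the traffic application of that paper when tolls can be added but not removed. In this case a minimum cost flow works on every network, provided that slack two is accepted. A slack of 1.99 is out of reach unless P = NP, even at $n^{1/19}$ times the optimal penalty.

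Section 2 discusses related work. Sections 3 and 4 contain the algorithms, Section 5 contains the lower bounds, and Section 6 lists the remaining questions.

## 2 Literature review

The problem combines two older ones. The first is to lengthen a shortest $s$–$t$ path at linear cost, which Fulkerson and Harding [6] solved by network flows. The second is to bring all vertices close to a root cheaply. For this shallow-light tree problem, Kortsarz and Peleg [13] obtained the ratio $O(n^\varepsilon)$ with unit lengths. Chimani and Spoerhase [2] obtained it for directed networks with general lengths and slack $1+\varepsilon$. Our Lemma 3.5 is a variant of these results. It rests on height reduction [11, 20] and on the directed Steiner tree algorithm of Charikar et al. [1]. Section 4 minimizes a submodular function minus a linear reward, a device that Svitkina and Fleischer [17] used to obtain square-root ratios for other problems.

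Our lower bounds pass through the problem of finding a path with few distinct labels, studied by Hassin, Monnot and Segev [10]. It contains the minimum satisfying assignment problem for monotone formulas. Dinur and Safra [5] proved hardness within $2^{\log^{1-o(1)}n}$ for that problem, and the probabilistically checkable proofs of [4] give a larger factor that is still $n^{o(1)}$. Such factors do not separate (I) from (III), so we prove the polynomial gap that we need directly.

Several ingredients of that proof are borrowed. Umans [19] obtained a polynomial gap for circuits that compute a monotone function but may contain negations. Marx [14] created gaps for monotone circuits by taking a conjunction over a family of hash functions; see also [8]. Our hash functions are polynomial evaluations, and we count as in the Johnson bound of coding theory. Expressing Boolean constraints by one polynomial identity is the idea of square span programs [3].

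Lower bounds that survive some slack are known in network design. For example, length-constrained Steiner forest is hard within $2^{\log^{1-\varepsilon}k}$ for $k$ pairs and slack below three, unless NP has randomized quasi-polynomial algorithms [12].

## 3 Inverse eccentric vertex problem with slack two

Throughout Sections 3 and 4, we assume that a 1-feasible vector exists. Write $x^+=\max\{x,0\}$. For a function $p$ on $V$ and an edge $e=xy$, write $p(e)=|p(x)-p(y)|$.

The first lemma extends the integrality theorem of [18] from trees to all networks.

**Lemma 3.1.** *For $\alpha=1$, the problem (1.1) has an integer optimal solution.*

*Proof.* An optimal solution $\bar{\mathbf c}$ exists by compactness. Let $d=d_{\bar{\mathbf c}}(s,\cdot)$ and let $T$ be a shortest path tree. Choose $\omega$ uniformly in $[0,1)$ and put $d_\omega(v)=\lfloor d(v)+\omega\rfloor$. Then $d_\omega(e)$ equals $\lfloor d(e)\rfloor$ or $\lceil d(e)\rceil$, and its mean is $d(e)$.

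Give $e$ the length $d_\omega(e)$ if $e\in T$, and $\max\{c_e,d_\omega(e)\}$ otherwise. The bounds hold because $d(e)\le\bar c_e$, with equality on $T$. The new distances from $s$ are $d_\omega$, so $t$ is still furthest. The functions $|x-c_e|$ and $(x-c_e)^+$ are linear between consecutive integers. Hence the expected penalty is
$$\sum_{e\in T}w_e|\bar c_e-c_e|+\sum_{e\notin T}w_e(d(e)-c_e)^+\le\mathrm{OPT}.\qquad\square$$

We treat increases and decreases separately. A *potential* is a function $p:V\to\mathbb R_{\ge0}$ with $p(t)=0$ and $p(e)\le b_e$ for all $e$. A *shortening* is a vector $\mathbf c'$ with $\mathbf a\le\mathbf c'\le\mathbf c$. Their costs are
$$\Phi(p)=\sum_e w_e(p(e)-c_e)^+,\qquad\Psi(\mathbf c')=\sum_e w_e(c_e-c'_e).$$

Fix an integer optimal solution $\mathbf c^*$ with a shortest path tree $T^*$ rooted at $s$, and put
$$p^*(v)=d_{\mathbf c^*}(s,t)-d_{\mathbf c^*}(s,v).$$
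Since $p^*(e)\le c^*_e$, this is an integer potential with $\Phi(p^*)\le\mathrm{OPT}$.

In the other direction, a potential $p$ and a shortening $\mathbf c'$ can be merged into one length vector. Give a walk from $s$ the initial *level* $p(s)$. When it enters a vertex $y$ along an edge $e$, its level changes from $\theta$ to $\min\{p(y),\theta-c'_e\}$. A vertex is *reached* if some walk ends there with nonnegative level.

**Lemma 3.2.** *From $p$ and $\mathbf c'$ one can compute in polynomial time a vector $\hat{\mathbf c}$ with $\mathbf a\le\hat{\mathbf c}\le\mathbf b$ and $f(\mathbf c,\hat{\mathbf c})\le\Phi(p)+\Psi(\mathbf c')$ such that*

(a) $d_{\hat{\mathbf c}}(s,t)\ge p(s)$;

(b) $d_{\hat{\mathbf c}}(s,v)\le p(s)$ *for every reached vertex $v$*;

(c) $d_{\hat{\mathbf c}}(s,v)\le p(s)+d_{\mathbf c'}(s,v)$ *for every vertex $v$.*

*If $p$ and $\mathbf c'$ are integer, so is $\hat{\mathbf c}$.*

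*Proof.* Let $\Lambda(v)$ be the largest level of a walk ending at $v$. The level after a step is a nondecreasing function of the previous level and does not exceed it. Therefore Dijkstra's algorithm computes $\Lambda$, together with a spanning tree $T$ whose paths from $s$ attain it. Set
$$\sigma=\Lambda^+,\qquad\hat c_e=\max\{c'_e,\sigma(e)\}.$$
Then $0\le\sigma\le p$, $\sigma(s)=p(s)$ and $\sigma(t)=0$. Integrality is preserved, and (a) follows from $\hat c_e\ge\sigma(e)$.

Suppose that $e=xy$ and $\sigma(x)>\sigma(y)$. Then $\sigma(x)=\Lambda(x)$, so $\sigma(y)\ge\min\{p(y),\sigma(x)-c'_e\}$. As $\sigma(x)\le p(x)$, we get $\sigma(e)\le\max\{p(e),c'_e\}$. Thus every edge satisfies
$$c'_e\le\hat c_e\le\max\{p(e),c'_e\},$$
which gives the bounds and the penalty estimate.

If $v$ is reached, then $\sigma=\Lambda$ along its path in $T$. On each edge $e$ of this path, $\sigma$ drops by at least $c'_e$, so $\hat c_e$ equals the drop. The path has length $p(s)-\sigma(v)$, which proves (b).

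If $y$ is not reached and $e=xy$, then $\sigma(y)=0$ and $\sigma(x)\le c'_e$, so $\hat c_e=c'_e$. To obtain (c), take a $\mathbf c'$-shortest $s$–$v$ path, apply (b) to its last reached vertex, and follow the path from there. $\square$

**Theorem 3.3.** *If $\mathbf l=\mathbf 0$, a 2-feasible vector of penalty at most* OPT *can be found by one minimum cost flow computation and two runs of Dijkstra's algorithm.*

*Proof.* Put $D=\max_v d_{\mathbf c}(s,v)$, and minimize $\Phi(p)$ over the potentials with $p(s)\ge D$. Since $\mathbf c^*\ge\mathbf c$, we have $p^*(s)\ge D$, so the minimum is at most OPT. Apply Lemma 3.2 to a minimizer $p$ and $\mathbf c'=\mathbf c$. For every $v$,
$$d_{\hat{\mathbf c}}(s,v)\le p(s)+D\le2p(s)\le2d_{\hat{\mathbf c}}(s,t).$$

In the minimization the constraint $p\ge0$ may be dropped, because $p$ can be replaced by $p^+$. What remains is the dual of a minimum cost circulation problem, as in [6]. Each edge gives, in both directions, an arc of cost $c_e$ and capacity $w_e$ and an uncapacitated arc of cost $b_e$. One more uncapacitated arc, of cost $-D$, leads from $t$ to $s$. $\square$

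**Example 3.4.** Take a star with center $r$ and leaves $s,t,v$. The edge $rv$ has the fixed length 1. The edges $sr$ and $rt$ have length 0, may be increased by 1, and have weights 1 and $W>1$. The algorithm lengthens $sr$ at penalty 1, and $v$ ends up exactly twice as far away as $t$. For $\alpha<2$, every $\alpha$-feasible vector has $\hat c_{rt}\ge(2-\alpha)/\alpha$. Thus slack below two forces an increase that does not delay the route to $r$. Section 5 makes the choice of this route hard.

To allow decreases we need an auxiliary problem. A *levelled digraph* has $n$ vertices, a root $s$ and an initial level $\theta_0\ge0$. Each arc has a *cap* $\kappa$, a *loss* $\delta\ge0$ and a *price* in $\{0,\dots,2n\}$. Traversing it changes the level $\theta$ to $\min\{\kappa,\theta-\delta\}$. The data are rational, and parallel arcs are allowed. An arc set is *adequate* if, for each vertex, it contains a walk from $s$ that ends there with nonnegative level.

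**Lemma 3.5.** *Fix $\varepsilon>0$. If an adequate set exists, one of price $O(n^\varepsilon)$ times the minimum can be found in polynomial time.*

*Proof.* We use two known results.

- Directed Steiner tree with $k$ terminals has a polynomial-time $O(k^{\varepsilon/2})$-approximation [1].
- Let $T$ be an arborescence with $n$ vertices and price $C$, and let $i\ge1$ be an integer. There is an arborescence of height at most $i$, with the same root and vertices, whose arcs stand for directed paths of $T$ of total price $O(i\,n^{1/i}C)$ [11, 20].

For $0\le j\le2n^2$, let $\Lambda(x,\theta,y,j)$ be the largest level at $y$ of a walk of price at most $j$ that starts at $x$ with level $\theta$. Removing a cycle does not lower the final level. Hence this value and a walk attaining it can be found by dynamic programming over the price and the number of arcs.

Put $i=\lceil2/\varepsilon\rceil$ and build a tree whose root is marked $(s,\theta_0)$. A node of depth less than $i$ marked $(x,\theta)$ has one child for each pair $y,j$ with $\Lambda(x,\theta,y,j)\ge0$. The child is marked $(y,\Lambda(x,\theta,y,j))$, and the arc to it costs $j$. For each vertex $v$, add a terminal with free arcs from all nodes marked $(v,\cdot)$. This Steiner instance has polynomial size. Each of its solutions expands into an adequate set whose price is at most the cost of the solution.

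By Dijkstra's algorithm, a cheapest adequate set contains an adequate arborescence $T$, say of price $C$. Reduce its height to $i$ and map the result into our tree, taking for $j$ the price of each path. By monotonicity, the marked levels are at least the corresponding levels in $T$, so all the required nodes exist. The Steiner optimum is therefore $O(n^{\varepsilon/2}C)$, and the algorithm of [1] finishes the proof. $\square$

The remaining algorithms try every $K\in\{0,1,2,4,\dots\}$ up to $2\sum_e w_eb_e$. They skip the values for which no adequate set exists and return the cheapest vector found. By Lemma 3.1, some value is *correct*, meaning that $\mathrm{OPT}\le K\le2\,\mathrm{OPT}$.

For each $K$ and $v$, linear programming gives a potential $p^v$ attaining
$$R(v)=\max\{p(v):p\text{ is a potential and }\Phi(p)\le K\}.$$
For $j=0,\dots,n$, put $c_e^j=\max\{a_e,\,c_e-jK/(nw_e)\}$, with $c_e^j=a_e$ if $w_e=0$. Shortening $e$ to $c_e^j$ costs at most $jK/n$.

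If $K$ is correct, then $p^*\le R$, and there are integers $j_e\in\{0,\dots,n\}$ with
$$c_e^{j_e}\le c_e^*\quad\forall e\in T^*,\qquad\sum_{e\in T^*}j_e\le2n.\tag{3.1}$$
Indeed, take $j_e=\lceil nw_e(c_e-c_e^*)^+/K\rceil$, or $j_e=0$ when $K=0$.

**Theorem 3.6.** *For every fixed $\varepsilon>0$, there is a $(2,O(n^\varepsilon))$-algorithm.*

*Proof.* Put $\theta_0=R(s)$. For each edge $e$, each direction and each $j$, create an arc with cap $R(s)$, loss $c_e^j$ and price $j$. Find an adequate set $A$ by Lemma 3.5. Let $c'_e$ be the minimum of $c_e$ and the losses of the arcs of $A$ on $e$.

Adequacy gives $d_{\mathbf c'}(s,v)\le R(s)=p^s(s)$ for all $v$. By Lemma 3.2(a) and (c), merging $p^s$ and $\mathbf c'$ produces a 2-feasible vector of penalty at most $K+(K/n)\operatorname{price}(A)$.

For correct $K$, we have $R(s)\ge p^*(s)$, so (3.1) gives an adequate set of price at most $2n$. The penalty is then $O(n^\varepsilon K)$. $\square$

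## 4 Inverse eccentric vertex problem without slack

For $\alpha=1$, we make every vertex reached. The potential must then be large along a whole tree, and paying for each vertex separately could cost $nK$. We first buy a potential that is at least $p^*$ on all but $O(\sqrt n\log U)$ vertices, although $p^*$ is unknown.

Write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

**Lemma 4.1.** *If $p,p'$ are potentials, so are $p\vee p'$ and $p\wedge p'$, and*
$$\Phi(p\vee p')+\Phi(p\wedge p')\le\Phi(p)+\Phi(p').$$

*Proof.* Across any edge, the signed differences of $p\vee p'$ and $p\wedge p'$ lie between those of $p$ and $p'$ and have the same sum. The claim follows because $(|x|-c_e)^+$ is convex. $\square$

Put $\beta=\lceil\log_2U\rceil$ and $\nu=\lceil\sqrt n\rceil$.

**Algorithm 4.2.**

**Input:** An instance of (1.1) and a value $K$.

**Step 1:** Compute $R(v)$ and $p^v$ for all $v$. Set $\tau=0$ on $V$ and $p^0=p^s$.

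**Step 2:** For $i=\beta-1,\dots,0$, do the following. For $X\subseteq\{x:\tau(x)+2^i\le R(x)\}$, define
$$F(X)=\min\{\Phi(p):p\text{ is a potential and }p(x)\ge\tau(x)+2^i\ \ \forall x\in X\}.$$
Find a set $X_i$ minimizing $F(X)-K|X|/\nu$. Replace $p^0$ by its maximum with a potential attaining $F(X_i)$. Add $2^i$ to $\tau$ on $X_i$.

**Step 3:** Put $\theta_0=R(s)$. For each edge $e$, each direction $x\to y$ and each $j\in\{0,\dots,n\}$, create two arcs of loss $c_e^j$. The *cheap* arc has cap $p^0(y)$ and price $j$. The *expensive* arc has cap $R(y)$ and price $j+n$. Find an adequate set $A$ by Lemma 3.5.

**Step 4:** Let $p$ be the maximum of $p^0$ and all $p^y$ such that an expensive arc of $A$ enters $y$. Define $\mathbf c'$ from $A$ as in Theorem 3.6.

**Output:** The vector obtained from $p$ and $\mathbf c'$ by Lemma 3.2.

By Lemma 4.1, $F$ is finite and submodular, and it is evaluated by linear programming. Submodular functions can be minimized in polynomial time [7], so the whole algorithm is polynomial.

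**Lemma 4.3.** *After Step 2, $\Phi(p^0)\le(\beta\nu+1)K$. If $K$ is correct and positive, then $p^*(x)>p^0(x)$ for at most $\beta\nu$ vertices $x$.*

*Proof.* Comparison with the empty set gives $F(X_i)\le Kn/\nu\le K\nu$. The first claim follows from Lemma 4.1.

With $\tau$ as at the start of round $i$, let
$$Y_i=\{x\notin X_i:p^*(x)\ge\tau(x)+2^i\}.$$
This set lies in the ground set of $F$, since $p^*\le R$. Taking the maximum with $p^*$ shows that $F(X_i\cup Y_i)\le F(X_i)+K$. The choice of $X_i$ therefore gives $|Y_i|\le\nu$.

At the end, $p^0\ge\tau$. Suppose that $p^*(x)>\tau(x)$. Both are integers below $2^\beta$. Let $i$ be the highest binary digit in which they differ. This digit is 1 in $p^*(x)$ and 0 in $\tau(x)$, so $x\in Y_i$. $\square$

**Theorem 4.4.** *For every fixed $\varepsilon>0$, there is a $(1,O(n^{1/2+\varepsilon}\log U))$-algorithm.*

*Proof.* In Step 4 we have $p(s)\ge\theta_0$. An arc of $A$ that enters $y$ along $e$ has cap at most $p(y)$ and loss at least $c'_e$. Hence all vertices are reached, and the output is 1-feasible by Lemma 3.2(a) and (b). By Lemmas 4.1 and 4.3, its penalty is at most
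$$(\beta\nu+1)K+(K/n)\operatorname{price}(A).\tag{4.1}$$

Let $K$ be correct, and direct $T^*$ away from $s$. For its edge $e$ entering $y$, take the cheap arc with index $j_e$ if $p^*(y)\le p^0(y)$, and the expensive one otherwise. By (3.1) and induction along $T^*$, the level at each vertex $y$ is at least $p^*(y)\ge0$. Thus an adequate set exists.

If $K=0$, then (4.1) is zero. Otherwise this set has price at most $2n+n\beta\nu$ by Lemma 4.3, and (4.1) is $O(n^\varepsilon\beta\nu K)$. $\square$

## 5 Lower bounds for the inverse eccentric vertex problem

We reduce from the following NP-complete problem [16].

**Positive One-in-Three Satisfiability problem:**

*Instance:* A formula $\varphi$ consisting of triples of the variables $x_1,\dots,x_N$.

*Question:* Is there a 0–1 assignment under which every triple has sum 1?

By adding unused variables, we may assume that $N$ is large. Let $q$ be a prime with $N^{2000}\le q\le2N^{2000}$.

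A *labelled graph* is a connected undirected graph with an *entry* vertex, an *exit* vertex and at most two labels on each vertex. A *route* is a simple path from the entry to the exit. Its labels are the distinct labels of its vertices.

**Lemma 5.1.** *In polynomial time one can either find that $\varphi$ is unsatisfiable, or construct a labelled graph $H$ with $q^3$ possible labels, $O(q^{6.001})$ edges and the following properties.*

(a) *If $\varphi$ is satisfiable, some route has $O(q^{1.001})$ labels, and only $O(q^{4.002})$ edges have an end that lies on this route or carries one of its labels.*

(b) *From any route with at most $q^{1.33}$ labels, a satisfying assignment can be computed in polynomial time.*

*Proof.* **Construction.** Let $\mathcal A$ be the affine space of pairs $z=(z_1,z_2)$ of polynomials over $\mathbb F_q$, each of degree less than $N$, such that
$$z_1(i)+z_1(j)+z_1(k)=1\quad\text{for every triple }(x_i,x_j,x_k).$$
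Put $Z(X)=\prod_{i=1}^N(X-i)$ and $\Delta_z=z_1^2-z_1-z_2Z$. The degree of $\Delta_z$ is less than $2N$.

If $z\in\mathcal A$ and $\Delta_z=0$, then $(z_1(1),\dots,z_1(N))$ is a satisfying assignment. Conversely, interpolating a satisfying assignment by $z_1$ and dividing $z_1^2-z_1$ by $Z$ gives such a point. We may thus assume that $\mathcal A\ne\emptyset$.

Compute a point $o\in\mathcal A$ and a basis $e_1,\dots,e_d$ of $\mathcal A-o$, where $d\le2N$. Put
$$\Gamma=\{\pm2^je_i:1\le i\le d,\ 0\le j<\lceil\log_2q\rceil\},\qquad L=2N\lceil\log_2q\rceil\le q^{0.001}.$$
Two points of $\mathcal A$ are *neighbors* if their difference lies in $\Gamma$. Each point has at most $2L$ neighbors and is at most $L$ steps from $o$.

The labels are the pairs $(\xi,A)$ with $\xi\in\mathbb F_q$ and $A=(A_1,A_2)\in\mathbb F_q^2$. A label is *good* if $A_1^2-A_1=A_2Z(\xi)$. For each $\xi$, at most $2q$ labels are good.

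For every $(\xi,\eta)\in\mathbb F_q^2$, form a *block* as follows.

- Its vertices are the distinct images $(z(\xi),z(\eta))\in\mathbb F_q^2\times\mathbb F_q^2$ of the points $z\in\mathcal A$. Distinct images of neighbors are adjacent.
- The vertex $(A,B)$ carries the labels $(\xi,A)$ and $(\eta,B)$.
- The entry is the image of $o$. The exit is an additional unlabelled vertex, adjacent to every vertex whose labels are all good.

Evaluation is linear. Hence a block can be built by a search from its entry, and every path from the entry that avoids the exit lifts to a walk in $\mathcal A$ from $o$.

If some exit has no neighbor, $\varphi$ is unsatisfiable. Otherwise, put the $q^2$ blocks in series, joining each exit to the next entry by an edge. The resulting graph $H$ has $O(Lq^6)$ edges.

**Proof of (a).** Take a walk of at most $L$ steps from $o$ to a point with $\Delta_z=0$, and use its image in every block. After removing cycles, we obtain a route with at most $(L+1)q$ labels. Each label is carried by at most $2q^3$ vertices, of degree at most $2L+2$. The other vertices of the route are exits, whose degrees sum to $O(q^4)$. The number of edges in question is therefore $O(L^2q^4)$.

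**Proof of (b).** Put $\ell=\lceil q^{0.33}\rceil$, $\delta=1/(8L\ell)$ and $J=16L\ell^2$. For large $N$,
$$128NL^2\ell^3<q.\tag{5.1}$$
Let $S$ be the label set of the route, so that $|S|\le\ell q$. For $z\in\mathcal A$, let $S_z=\{\xi:(\xi,z(\xi))\in S\}$. Call $z$ *heavy* if $|S_z|\ge\delta q$, and *light* otherwise.

Two distinct points agree at fewer than $N$ values of $\xi$. If there were $J$ heavy points, inclusion–exclusion and (5.1) would give
$$|S|\ge J\delta q-\tfrac12J^2N=2\ell q-128NL^2\ell^4>\ell q.$$
So there are fewer than $J$ heavy points. Let $\mathcal B$ be the set of light points that equal $o$ or have a heavy neighbor. Then $|\mathcal B|\le2LJ$.

The route crosses every block. In the block $(\xi,\eta)$, lift its part before the exit to a walk from $o$. Every point $z$ of this walk has $\xi,\eta\in S_z$, and the last point has $\Delta_z(\xi)=\Delta_z(\eta)=0$. We count two kinds of blocks.

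First, suppose that the lifted walk contains a light point. Its first light point lies in $\mathcal B$, and each light point can occur in fewer than $\delta^2q^2$ blocks. The number of such blocks is at most
$$2LJ\delta^2q^2=q^2/2.$$

Second, suppose that the walk ends at a heavy point $z$ with $\Delta_z\ne0$. Both $\xi$ and $\eta$ are roots of $\Delta_z$. By (5.1) and $N\le L$, the number of such blocks is at most
$$4N^2J=64N^2L\ell^2<q.$$

Some block is of neither kind. Its lifted walk ends at a point with $\Delta_z=0$, and we find it by lifting the route in every block. $\square$

We now turn $H$ into a network $G_D$, for an integer $D\ge2$. All weights are 1 and $\mathbf l=\mathbf 0$. An edge is *rigid* if $u_e=0$, and *flexible* if $c_e=0$ and $u_e=D$.

- Take $D$ copies of $H$ with disjoint label sets. Join the exit of each copy to the entry of the next by a flexible edge. Let $s$ be the first entry and $r$ the last exit.
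- Replace each edge within a copy by a path of flexible edges with one inner vertex for each label of its two ends.
- For each label $\lambda$ of each copy, add a vertex $y_\lambda$. Join it to every inner vertex belonging to $\lambda$ by a rigid edge of length 1.
- Add the destination $t$. Join each $y_\lambda$ to $t$ by $q^3$ parallel flexible edges.
- Add a rigid edge $st$ of length $D$.

The network has $O(Dq^{6.001})$ edges. Every vector within the bounds satisfies $d_{\hat{\mathbf c}}(s,t)\le D$.

**Lemma 5.2.** (a) *The network $G_D$ has an integer 1-feasible vector with $d_{\hat{\mathbf c}}(s,r)=0$ and $d_{\hat{\mathbf c}}(s,t)=D$. If $\varphi$ is satisfiable, it has such a vector of penalty $O(D^2q^{4.002})$.*

(b) *Let $\hat{\mathbf c}$ satisfy the bounds and*
$$d_{\hat{\mathbf c}}(s,r)\le d_{\hat{\mathbf c}}(s,t)-2.\tag{5.2}$$
*If at most $q^{4.33}$ flexible edges have $\hat c_e\ge1$, a satisfying assignment can be computed from $\hat{\mathbf c}$ in polynomial time.*

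*Proof.* (a) Choose a route of $H$. Its subdivided copies form an $s$–$r$ path $P$. Let $X$ consist of the vertices of $P$ and, for every label $\lambda$ on $P$, the vertex $y_\lambda$ and all inner vertices belonging to $\lambda$. Set $p=D$ on $X$ and $p=0$ elsewhere. The only rigid edge leaving $X$ is $st$. Thus $p$ is a potential, and $\Phi(p)$ is $D$ times the number of flexible edges leaving $X$. For the route of Lemma 5.1(a), this gives $\Phi(p)=O(D^2q^{4.002})$.

Apply Lemma 3.2 with $\mathbf c'=\mathbf c$. The vertices of the subdivided copies are reached from $s$ along edges of length zero. The destination is reached along $st$, and every $y_\lambda$ is reached from $t$. The resulting integer vector is therefore 1-feasible and has $d_{\hat{\mathbf c}}(s,t)=D$. In the proof of that lemma, $\sigma=D$ along $P$, so $P$ keeps length zero.

(b) Let $Q$ be a simple shortest $s$–$r$ path. By (5.2), it avoids $t$ and has length less than $D$. Each vertex $y_\lambda$ on $Q$ accounts for two edges of length 1. Hence there is a copy of $H$ none of whose vertices $y_\lambda$ lies on $Q$.

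The edges between consecutive copies are bridges of $G_D-t$, so $Q$ crosses this copy along a subdivided route. Let $\lambda$ be a label of this route and let $e$ be any edge from $y_\lambda$ to $t$. Since $y_\lambda$ has a neighbor on $Q$,
$$d_{\hat{\mathbf c}}(s,t)\le d_{\hat{\mathbf c}}(s,r)+1+\hat c_e.$$
By (5.2), $\hat c_e\ge1$. There are $q^3$ such edges for each label, so the route has at most $q^{1.33}$ labels. Now apply Lemma 5.1(b). $\square$

**Theorem 5.3.** *Fix $1\le\alpha<2$. Unless* P = NP*, there is no $(\alpha,n^{1/19})$-algorithm under the $l_1$ norm or the sum-type Hamming distance, and no $(\alpha,n^{1/38})$-algorithm under the $l_2$ norm. This holds on simple bipartite networks of maximum degree three with $w_e=1$, $l_e=0$ and $c_e,u_e\in\{0,1\}$ for all $e$.*

*Proof.* Put $D=\lceil2/(2-\alpha)\rceil$, a constant. In $G_D$, attach a new leaf $v$ to $r$ by a rigid edge of length $D$. The vectors of Lemma 5.2(a) remain 1-feasible. Every $\alpha$-feasible vector satisfies
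$$d_{\hat{\mathbf c}}(s,r)+D=d_{\hat{\mathbf c}}(s,v)\le d_{\hat{\mathbf c}}(s,t)+(\alpha-1)D,$$
which implies (5.2).

We next bring the network into the stated form.

- Replace each flexible edge by a path of $D$ edges with $c_e=0$ and $u_e=1$.
- Replace $st$ and $rv$ by paths of $D$ rigid edges of length 1.
- Replace each vertex of degree greater than three by a path of rigid edges of length zero, with one former edge attached to each of its vertices.
- Subdivide every edge once. One half keeps the data of the edge, and the other is rigid of length zero.

The result is simple and bipartite, has maximum degree three, and has $n=O(q^{6.001})$ vertices. Summing lengths along the replaced edges turns any $\alpha$-feasible vector of the new network into one of the old network.

Conversely, take a vector from Lemma 5.2(a). Lower each flexible edge to the absolute difference between the distances of its ends from $s$. This changes no distance from $s$, and $st$ and $rv$ already have this property. Spread each integer increase over the corresponding path in units. No new vertex is further from $s$ than both ends of its old edge, so the vector is 1-feasible. All its changes are 0 or 1, so its $l_1$ penalty, Hamming penalty and squared $l_2$ penalty coincide. They are $O(q^{4.002})$ if $\varphi$ is satisfiable.

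Suppose that one of the excluded algorithms exists and that $\varphi$ is satisfiable. The penalty of its output, squared in the $l_2$ case, is at most
$$n^{1/19}\cdot O(q^{4.002})=O(q^{4.32}).$$
An old flexible edge of total length at least 1 contributes at least 1 to the $l_1$ and Hamming penalties, and at least $1/D$ to the squared $l_2$ penalty. For large $N$, there are thus at most $q^{4.33}$ such edges, and Lemma 5.2(b) produces a satisfying assignment. Checking whether this procedure succeeds decides satisfiability in polynomial time. $\square$

The same network also limits what is possible at $\alpha=2$ when decreases are allowed. Following [9], a ratio $\rho(n)\ge1$ is *effectively subpolynomial* if there is a computable function $n_0$ such that $\rho(n)\le n^{1/k}$ for all positive integers $k$ and all $n\ge n_0(k)$.

Hajiaghayi and Yun [9, Theorem 1.3] prove that a deterministic polynomial-time algorithm with such a ratio for directed Steiner tree implies FPT = W[1]. Their theorem holds for unit-cost layered digraphs in which the root is in layer zero, every arc leads to the next layer, and all terminals are reachable and lie in the last layer.

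**Theorem 5.4.** *Suppose that the weighted $l_1$ problem has a $(2,\rho)$-algorithm with effectively subpolynomial $\rho$. Then directed Steiner tree on these layered digraphs has a polynomial-time algorithm with effectively subpolynomial ratio. By [9], it follows that* FPT = W[1].

*Proof.* Take such a digraph with $m$ vertices and last layer $h\ge1$. Instances of bounded size are solved exactly. For each $k=1,\dots,m$, we perform the construction below, and we return the best Steiner tree obtained. It suffices to analyze the case where $k$ is the optimum.

The standard NP-completeness reductions give a formula $\varphi$ that is satisfiable exactly when a Steiner tree with at most $k$ arcs exists. Such a tree can be recovered from any satisfying assignment. Pad $\varphi$ so that $N\ge3m$, and build $G_D$ with $D=3h$. Note that $D,k\le q^{0.0005}$.

Attach the underlying undirected graph of the Steiner instance to $G_D$ by identifying its root with $r$. Give each of its edges $c_e=6$, $l_e=3$, $u_e=0$ and weight $W=\lceil q^{4.004}\rceil$. Join $r$ to each of its other nonterminal vertices by a rigid edge of length $D$. The whole network has $n=O(q^{6.002})$ vertices.

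Use the vector of Lemma 5.2(a), and shorten the edges of an optimal Steiner tree to 3. Every attached vertex is then within distance $D$ of $s$. Hence $\mathrm{OPT}\le W+3Wk\le4Wk$. For large $m$ we have $\rho(n)\le n^{1/20}$, so the algorithm returns a 2-feasible vector $\hat{\mathbf c}$ of penalty at most
$$4\rho(n)Wk=O(q^{4.31}).$$

*Case 1: (5.2) holds.* The attached part meets $G_D$ only in $r$, so it does not affect distances within $G_D$. Lemma 5.2(b) gives a satisfying assignment, and thus an optimal Steiner tree.

*Case 2: (5.2) fails.* Every terminal $v$ satisfies
$$d_{\hat{\mathbf c}}(r,v)\le2d_{\hat{\mathbf c}}(s,t)-d_{\hat{\mathbf c}}(s,r)<D+2.$$
An $r$–$v$ path that uses a rigid edge, or more than $h$ edges, has length at least $D+3$. A shortest $r$–$v$ path is therefore a directed path with $h$ arcs. Each of its edges has length less than $D+2-3(h-1)=5$, and so contributes more than $W$ to the penalty. These paths together connect the root to all terminals with at most $4\rho(n)k$ arcs.

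Since $m\le n\le m^{O(1)}$, the resulting ratio is effectively subpolynomial in $m$. $\square$

## 6 Conclusion and further research

Under the weighted $l_1$ norm, the approximability of the inverse eccentric vertex problem changes at slack two. For every smaller fixed slack, the ratio $n^{1/19}$ is unattainable unless P = NP. At slack two, every ratio $O(n^\varepsilon)$ is attainable, and the ratio is 1 when lengths may only increase.

Three questions remain open. First, for $\alpha<2$ and polynomially bounded lengths and bounds, we place the best exponent of the ratio only between $1/19$ and $1/2$, assuming P ≠ NP. Second, Theorem 5.4 concerns slack exactly two, and we do not know whether a larger constant slack permits a polylogarithmic ratio in polynomial time. Third, for the Hamming distance and the $l_2$ norm we have proved only the lower bound, and it remains to decide whether two is the threshold for them as well.
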